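# A Short Proof of Quantifier-Free Interpolation for Disjoint Unions of Strongly Sub-Amalgamable Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruttomesso, Ghilardi and Ranise proved that the union of two signature-disjoint, stably infinite, strongly sub-amalgamable theories is strongly sub-amalgamable and has quantifier-free interpolants. When the components have decidable quantifier-free satisfiability, the interpolants can be computed modularly. We give a short proof of this theorem. One Nelson–Oppen argument produces interpolants that are correct unless a local variable equals one of finitely many shared terms. One substitution formula removes these exceptions. The same argument gives existence and the algorithm, for convex and non-convex theories, and needs no interpolating calculus. We also prove the accompanying characterizations of strong sub-amalgamation.

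## 1 Introduction

Verification tools use quantifier-free interpolants to find invariants and abstractions [11], and the formulae they handle usually mix several theories. One would therefore like to assemble an interpolation procedure for a union $T_1\cup T_2$ from procedures for its components.

Yorsh and Musuvathi [10] did so for a class of theories that they called *equality interpolating*. Bruttomesso, Ghilardi and Ranise [2] enlarged this class and identified it with the class of *strongly sub-amalgamable* theories. Their main result concerns two such theories that are stably infinite and have disjoint signatures. It says that:

- (*a*) the union is strongly sub-amalgamable and has quantifier-free interpolants;
- (*b*) if both components have decidable quantifier-free satisfiability, these interpolants can be computed using the component procedures as black boxes.

They also showed that strong sub-amalgamation is necessary, already for combination with a free unary predicate. In [2], (*a*) is proved model-theoretically. Statement (*b*) needs a second argument, based on transformations of the input that are justified in a calculus of sixteen metarules.

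We obtain (*a*) and (*b*) together. A *guarded interpolant* is only required to work when the local variables differ from the terms in some finite list of shared terms. Guarded interpolants characterize strong sub-amalgamation, and they pass to unions without any iteration (Section 3).

It remains to treat the case where a local variable $w$ equals a shared term $t$. Here *we declare $w$ to be shared, interpolate the same two formulae again, and put $t$ for $w$ in the answer*. This is sound because $w$ is absent from one of the two formulae. The input never changes, and the proof is an induction on the number of local variables (Section 4).

Appendix A contains the proofs. The only external results they use are the compactness and Löwenheim–Skolem theorems [4]. Appendix B, on which nothing else depends, shows how to drop stable infiniteness.

## 2 Formal Preliminaries

We work in one-sorted first-order logic with equality, $\top$ and $\bot$. Models are non-empty, but substructures may be empty. The axioms of a theory are arbitrary sentences. Everywhere else, *formula means quantifier-free formula*. We write $\vdash_T$ for entailment modulo $T$, and $SMT(T)$ for the $T$-satisfiability problem for formulae. In algorithmic statements, signatures are effectively given.

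The notation $\alpha(\bar x,\bar y)$ means that the variables of $\alpha$ lie in the disjoint tuples $\bar x,\bar y$. They need not all occur. For tuples of terms, $\bar s\cap\bar t\neq\emptyset$ abbreviates $\bigvee_{j,k}s_j=t_k$, and $\bar s\cap\bar t=\emptyset$ is its negation. Concatenation is written $\bar s\bar t$.

**Theories and interpolation.** An *interpolant over $\bar x$* of $\alpha(\bar x,\bar y),\beta(\bar x,\bar z)$ is a formula $I(\bar x)$ with $\alpha\vdash_T I$ and $\beta\vdash_T\neg I$. We call the variables $\bar x$ *shared* and the variables $\bar y\bar z$ *local*. The theory $T$ has *quantifier-free interpolation* if an interpolant exists whenever $\alpha\wedge\beta$ is $T$-unsatisfiable. It is *stably infinite* if every $T$-satisfiable formula is satisfiable in an infinite model of $T$. The theory with signature $\Sigma$ and no axioms is $\mathcal{EUF}(\Sigma)$.

**Flat formulae.** A formula is *flat* if its atoms have the forms $u=u'$, $f(\bar u)=u'$ or $R(\bar u)$, where all arguments are variables and constants count as nullary functions. Naming subterms by fresh variables $\bar w$ turns any $\alpha$ into a flat $\alpha'$ such that $\alpha$ is equivalent to $\exists\bar w\,\alpha'$. Flattening $\alpha$ and $\beta$ with different fresh variables affects neither their joint satisfiability nor their interpolants over $\bar x$.

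## 3 Strong amalgamation and guarded interpolation

We recall two notions from [2]. The first is stated with inclusions in place of embeddings, which is the same up to renaming elements.

**Definition 3.1.** A theory $T$ is *strongly sub-amalgamable* if any two models of $T$ whose supports intersect exactly in a common substructure are both substructures of some model of $T$.

It is *equality interpolating* if it has quantifier-free interpolation and, whenever
$$\alpha(\bar x,\bar u_1,\bar y)\wedge\beta(\bar x,\bar u_2,\bar z)\vdash_T\bar y\cap\bar z\neq\emptyset,\tag{1}$$
there are terms $\bar v(\bar x)$ with $\alpha\wedge\beta\vdash_T\bar y\bar z\cap\bar v\neq\emptyset$.

Our proof goes through the following notion.

**Definition 3.2.** A pair $\alpha(\bar x,\bar y),\beta(\bar x,\bar z)$ *collides* over $\bar x$ if $\alpha\wedge\beta\vdash_T\bar y\cap\bar z\neq\emptyset$. A *guarded interpolant* of the pair over $\bar x$ consists of a formula $\theta(\bar x)$ and a tuple of terms $\bar v(\bar x)$ such that
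$$\alpha\wedge(\bar y\cap\bar v=\emptyset)\vdash_T\theta,\qquad \beta\wedge(\bar z\cap\bar v=\emptyset)\vdash_T\neg\theta.\tag{2}$$

An unsatisfiable pair collides over every tuple that contains its common variables.

In an equality interpolating theory, every colliding pair has a guarded interpolant, obtained in two steps:

> (G) Take the terms $\bar v$ given by Definition 3.1. The two left-hand sides of (2) are then jointly unsatisfiable. Let $\theta$ be an interpolant of them.

The next theorem includes the necessity result and the syntactic characterization of [2, Theorems 3.5 and 4.2].

**Theorem 3.3.** *Let $T$ be a theory, and let $\Sigma$ be a signature disjoint from that of $T$ and containing a unary predicate $P$. If $\Sigma$ contains a constant, assume that the signature of $T$ does too. The following are equivalent:*

- (i) *$T$ is strongly sub-amalgamable;*
- (ii) *$T$ is equality interpolating;*
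- (iii) *every colliding pair of flat formulae has a guarded interpolant;*
- (iv) *$T\cup\mathcal{EUF}(\Sigma)$ has quantifier-free interpolation.*

Taking $\Sigma=\{P\}$ shows that (i)–(iii) are equivalent for every $T$.

The proviso on constants is automatic if all signatures contain a constant, a convention offered in [2]. Without that convention it is needed. The theory of one-element sets fails (i) over the empty substructure. Yet it satisfies (iv) for $\Sigma=\{P,c\}$, because every variable can be replaced by $c$.

### 3.1 Modularity of guarded interpolation

The Nelson–Oppen argument [8, 9] needs a truth value for every equality between variables. The equalities between $\bar y$ and $\bar z$ are the obstacle to interpolation, since they belong to neither side. For guarded interpolants, it is enough to consider the case where all of them are false.

**Lemma 3.4.** *Let $T_1,T_2$ be stably infinite, equality interpolating theories with disjoint signatures. Modulo $T_1\cup T_2$, every colliding pair of flat formulae has a guarded interpolant. It can be computed from procedures for $SMT(T_i)$ and for the two steps of (G) in $T_i$, for $i=1,2$.*

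## 4 A recursive algorithm for combined interpolants

### 4.1 Removing the guards

The following lemma is the key step. It holds modulo any theory.

**Lemma 4.1.** *Let $(\theta,\bar v)$ be a guarded interpolant of $\alpha(\bar x,\bar y),\beta(\bar x,\bar z)$ over $\bar x$. For each variable $w$ in $\bar y\bar z$, let $I_w(\bar x,w)$ be an interpolant of the same pair over $\bar xw$. Then*
$$\Bigl(\theta\wedge\bigwedge_{w\in\bar z,\;t\in\bar v}I_w(\bar x,t)\Bigr)\;\vee\bigvee_{w\in\bar y,\;t\in\bar v}I_w(\bar x,t)\tag{3}$$
*is an interpolant of the pair over $\bar x$.*

**Example.** In integer difference logic, which is not convex, extended with a free predicate $P$, let
$$\alpha\equiv x<y\wedge y<x+3\wedge P(y),$$
$$\beta\equiv z_1=x+1\wedge z_2=x+2\wedge\neg P(z_1)\wedge\neg P(z_2).$$
A guarded interpolant over $x$ is given by $\theta\equiv\bot$ and $\bar v=(x+1,x+2)$. Once $y$ is declared shared, $\alpha$ itself is an interpolant. So (3) reduces to $\alpha(x,x+1)\vee\alpha(x,x+2)$, which is equivalent to $P(x+1)\vee P(x+2)$.

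### 4.2 The combination theorem

Given a $(T_1\cup T_2)$-unsatisfiable pair, flatten it and call the result $\alpha,\beta$. These two formulae now stay fixed. Run the following procedure on the tuple of their common variables.

> $\mathsf{Int}(\bar x)$:
>
> 1. Let $\bar y$ and $\bar z$ be the variables of $\alpha$ and of $\beta$, respectively, that are not in $\bar x$.
> 2. Obtain a guarded interpolant $(\theta,\bar v)$ over $\bar x$ from Lemma 3.4.
> 3. Return (3), where $I_w:=\mathsf{Int}(\bar xw)$ for each $w$ in $\bar y\bar z$.

**Theorem 4.2** (cf. [2, Theorem 3.3, Corollary 3.4, Theorem 5.2]). *Let $T_1,T_2$ be stably infinite theories with disjoint signatures. Suppose that both are strongly sub-amalgamable or, equivalently, equality interpolating.*

- (a) *$T_1\cup T_2$ is strongly sub-amalgamable and has quantifier-free interpolation.*
- (b) *If $SMT(T_1)$ and $SMT(T_2)$ are decidable, then $\mathsf{Int}$ is a quantifier-free interpolation algorithm for $T_1\cup T_2$. It accesses each $T_i$ only through procedures that decide satisfiability, compute interpolants, and compute the terms of Definition 3.1.*

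### 4.3 A comparison with the proof in [2]

The procedure $\mathsf{Int}$ replaces the procedure $\mathsf{CI}(T_1,T_2)$ of [2]. It has the same hypotheses, subroutines and specification. Step (G) comes from the rule Share of $\mathsf{CI}$, and (3) reflects that rule's case distinction.

The difference lies in the treatment of a case $w=t$. In $\mathsf{CI}$, the equation and the partial interpolant are written into the *input*. A term-sharing transformation then replaces $w$ by a fresh shared constant, which keeps the literals pure, and truth values are chosen for the new atoms. Each transformation has to be expressed through metarules, so that an interpolant can be recovered from the resulting refutation tree.

In (3), the term enters only the *output*, where mixing signatures is harmless. Thus there is no purity invariant to maintain and no transformation to undo. Lemma 4.1 replaces term sharing, the metarules, their soundness theorem, and the justification of the transformations by metarules. Moreover, one Nelson–Oppen argument serves both (a) and (b).

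Keeping the input fixed also makes the calls easy to count. Suppose that the flattened pair has $n$ variables and $m$ atom occurrences. At most $2^n$ sets of shared variables arise, and each needs to be treated only once. For each set, the proof of Lemma 3.4 examines at most $2^{m+n(n-1)}$ pairs of cases, with three calls per pair. Hence $3\cdot2^{m+n^2}$ calls suffice, whatever the subroutines return. This bounds the number of calls, not the size of the interpolant.

## 5 Conclusion and Related Work

We have derived the combination theorem of [2] from two facts: guarded interpolants combine, and guards can be removed by substitution. The theorem and the equivalence of (i), (ii) and (iv) are due to [2], which builds on [10]. Our contribution is the proof, in particular the recursion on the shared variables of a fixed pair.

The closest precedent we know for (3) is the rule of Christ, Hoenicke and Nutz [5] for resolving on a mixed equality. It substitutes shared terms for an auxiliary variable in a partial interpolant. Their method works on resolution proofs for uninterpreted functions and linear arithmetic, and requires partial interpolants of a prescribed shape. Lemma 4.1 needs neither a proof nor a condition on shape. Explicit defining terms are also central to the combination of uniform interpolants for convex theories in [3].

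The compactness and diagram arguments for Theorem 3.3 are of the kind used by Bacsich [1] and in [2]. Separating the two sides by a unary predicate is an idea of [2]. The bijection in the proof of Lemma 3.4 is the usual correctness argument for the Nelson–Oppen method [8, 9], and the Boolean combination of interpolants of cases is standard.

On the semantic side, Ghilardi and Gianola [6] treat non-disjoint signatures, which we do not consider. Lipparini [7, Proposition 8.1] shows that strong amalgamation over models passes to disjoint unions without assuming stable infiniteness. Appendix B is an effective counterpart for sub-amalgamation, and likewise uses amalgamation itself to enlarge models.

## A Proofs

A model of a set of formulae is understood to come with an assignment to their variables.

### A.1 Proofs for Section 3

**Proof of Theorem 3.3.**

(i)⇒(ii). Assume (1), and let $\Gamma$ be the set of formulae in $\bar x$ that $\beta$ entails modulo $T$. We claim that
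$$\{\alpha\}\cup\Gamma\cup\{\,w\neq t \mid w\in\bar y,\ t\text{ a term in }\bar x\,\}$$
is $T$-unsatisfiable.

Suppose that it holds in a model $\mathcal M_1$ of $T$, and let $\Delta\supseteq\Gamma$ be the set of formulae in $\bar x$ true there. The set $\Delta$ is closed under conjunction, and $\beta$ refutes none of its members. By compactness, $\Delta\cup\{\beta\}$ holds in a model $\mathcal M_2$ of $T$. The values of $\bar x$ generate isomorphic substructures of the two models. After renaming elements, we may therefore assume that $\bar x$ has the same values in both, and that the models intersect exactly in the substructure these values generate. The values of $\bar y$ lie outside this substructure, hence outside $\mathcal M_2$. A model of $T$ extending both then satisfies $\alpha\wedge\beta\wedge(\bar y\cap\bar z=\emptyset)$, contrary to (1). This proves the claim.

By compactness, there are $\gamma\in\Gamma$ and terms $\bar v(\bar x)$ with $\alpha\wedge\gamma\vdash_T\bar y\cap\bar v\neq\emptyset$. Since $\beta\vdash_T\gamma$, these terms satisfy Definition 3.1. When $\bar y$ and $\bar z$ are empty, (1) just says that $\alpha\wedge\beta$ is unsatisfiable, and $\neg\gamma$ is an interpolant. So $T$ also has quantifier-free interpolation.

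(ii)⇒(iii). This is (G).

(iii)⇒(i). Let the models $\mathcal M_1,\mathcal M_2$ of $T$ intersect in the common substructure $\mathcal A$. Use their elements as variables. Take the flat literals true in $\mathcal M_1$, those true in $\mathcal M_2$, and all $m_1\neq m_2$ with $m_i\in\mathcal M_i\setminus\mathcal A$. Up to isomorphism, a $T$-model of this set extends both $\mathcal M_1$ and $\mathcal M_2$.

If there is no such model, compactness gives a colliding flat pair $\alpha(\bar x,\bar y),\beta(\bar x,\bar z)$, true in $\mathcal M_1$ and $\mathcal M_2$ respectively. Here $\bar x$ lies in $\mathcal A$, $\bar y$ in $\mathcal M_1\setminus\mathcal A$, and $\bar z$ in $\mathcal M_2\setminus\mathcal A$. Let $(\theta,\bar v)$ be a guarded interpolant. The values of $\bar v$ lie in $\mathcal A$, so by (2) the formula $\theta$ is true in $\mathcal M_1$ and false in $\mathcal M_2$. This is impossible, because its truth value is determined in $\mathcal A$.

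(i)⇒(iv). Let two models $\mathcal M_1,\mathcal M_2$ of $T\cup\mathcal{EUF}(\Sigma)$ intersect in a common substructure. Take a model of $T$ extending both reducts. Interpret each symbol of $\Sigma$ as in $\mathcal M_i$ on tuples from $\mathcal M_i$, and arbitrarily elsewhere. The two prescriptions agree on the intersection. Thus $T\cup\mathcal{EUF}(\Sigma)$ satisfies (i), and hence (ii).

(iv)⇒(iii). Let $\alpha(\bar x,\bar y),\beta(\bar x,\bar z)$ collide. Then
$$\alpha\wedge\bigwedge_{w\in\bar y}P(w)\qquad\text{and}\qquad\beta\wedge\bigwedge_{w\in\bar z}\neg P(w)$$
are jointly unsatisfiable, and have an interpolant $J(\bar x)$. The symbols of $\Sigma$ other than $P$ are unconstrained. We may therefore remove them from $J$ by reading predicates as false, non-constant functions as first projections, and constants as a fixed constant of $T$.

Let $\bar v$ list the arguments of $P$ in $J$, and obtain $\theta$ from $J$ by replacing each $P$-atom with $\bot$. In a $T$-model of $\alpha\wedge(\bar y\cap\bar v=\emptyset)$, interpret $P$ as the set of values of $\bar y$. Then $J$ is true and its $P$-atoms are false, so $\theta$ is true. In a $T$-model of $\beta$, interpret $P$ as empty. Then $J$ is false, and so is $\theta$. This proves (2). ∎

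**Proof of Lemma 3.4.** Let the flat pair $\alpha(\bar x,\bar y),\beta(\bar x,\bar z)$ collide. Choose a sign for each atom of $\alpha$ and for each equality between two variables of $\bar x\bar y$, in such a way that $\alpha$ becomes propositionally true. Call the conjunction of these literals a *case* of $\alpha$. Thus $\alpha$ is equivalent to the disjunction of its cases $a$. Define the cases $b$ of $\beta$ in the same way, using $\bar x\bar z$.

Let $a_i,b_i$ be the parts of $a,b$ in the signature of $T_i$. Equalities and disequalities between variables go into both parts. By flatness, every literal belongs to some part.

Fix $a,b$. We claim that, for some $i$, the formula
$$\gamma_i\equiv a_i\wedge b_i\wedge(\bar y\cap\bar z=\emptyset)$$
is $T_i$-unsatisfiable. Otherwise, stable infiniteness and Löwenheim–Skolem give models of $T_1\cup\{\gamma_1\}$ and $T_2\cup\{\gamma_2\}$ of the same infinite cardinality. The formulae $\gamma_1,\gamma_2$ decide every equality between variables of $\bar x\bar y\bar z$, and they do so in the same way. Hence some bijection between the two supports matches the values of these variables. Transporting one structure along it gives a model of $T_1\cup T_2$ satisfying $\alpha\wedge\beta\wedge(\bar y\cap\bar z=\emptyset)$, a contradiction.

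So $a_i,b_i$ collide modulo $T_i$ for some $i$, which one satisfiability test finds. Apply (G) in $T_i$ to obtain $(\theta_{ab},\bar v_{ab})$. Let $\bar v$ concatenate all the $\bar v_{ab}$, and put
$$\theta\equiv\bigvee_a\bigwedge_b\theta_{ab}.$$
If $\alpha\wedge(\bar y\cap\bar v=\emptyset)$ holds, then some case $a$ holds. So $\theta_{ab}$ is true for every $b$, and $\theta$ is true. If $\beta\wedge(\bar z\cap\bar v=\emptyset)$ holds, then some case $b$ holds. So $\theta_{ab}$ is false for every $a$, and $\theta$ is false. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** Only the variables $\bar x$ occur in (3). For every $w$ we have $\alpha\vdash_T I_w(\bar x,w)$ and $\beta\vdash_T\neg I_w(\bar x,w)$. A variable of $\bar z$ does not occur in $\alpha$, and a variable of $\bar y$ does not occur in $\beta$. Substituting any term $t$ for $w$ therefore gives
$$\alpha\vdash_T I_w(\bar x,t)\quad(w\in\bar z),\qquad\qquad\beta\vdash_T\neg I_w(\bar x,t)\quad(w\in\bar y).\tag{4}$$

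Suppose that $\alpha$ holds in a model of $T$. By (4), the big conjunction in (3) is true. By (2), either $\theta$ is true, or $w=t$ for some $w\in\bar y$ and $t\in\bar v$, in which case the disjunct $I_w(\bar x,t)$ is true. Either way (3) is true.

Suppose that $\beta$ holds in a model of $T$. By (4), the big disjunction in (3) is false. By (2), either $\theta$ is false, or $w=t$ for some $w\in\bar z$ and $t\in\bar v$, in which case the conjunct $I_w(\bar x,t)$ is false. Either way (3) is false. ∎

**Proof of Theorem 4.2.** By Lemma 3.4, the union satisfies condition (iii) of Theorem 3.3, so it is strongly sub-amalgamable.

Let $\alpha,\beta$ be flat and jointly unsatisfiable. They collide over every $\bar x$ containing their common variables, so step 2 of $\mathsf{Int}$ is always possible. Each recursive call has one local variable fewer. By induction on the number of local variables, Lemma 4.1 shows that $\mathsf{Int}(\bar x)$ is defined and is an interpolant over $\bar x$. When there are no local variables, there are no recursive calls and (3) is just $\theta$. This proves (a).

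Given the subroutines listed in (b), every step is effective. If only decision procedures for $SMT(T_i)$ are supplied, the other subroutines are obtained by enumerating and testing candidate interpolants and tuples of terms. This proves (b). ∎

## B Dropping stable infiniteness

**Proposition B.1.** *Lemma 3.4 and Theorem 4.2 remain true without stable infiniteness, if step 2 of $\mathsf{Int}$ includes the search described below. The bound of Section 4.3 is not claimed for this variant.*

*Proof.* Stable infiniteness was used only in the proof of Lemma 3.4, whose notation we keep. If $\bar y$ is empty, then $\alpha$ with the empty tuple of terms is already a guarded interpolant. So assume that $\bar y$ is non-empty, and fix cases $a,b$.

The bijection argument shows that some $\gamma_i$ has no infinite $T_i$-model. By compactness, its $T_i$-models have bounded size. None of them has a proper substructure $\mathcal A$. Otherwise, amalgamating it with a copy of itself over $\mathcal A$ would give a strictly larger model of $\gamma_i$, again with $\mathcal A$ as a proper substructure, and this could be repeated indefinitely.

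Thus every element of such a model is the value of a ground term. By compactness, $\gamma_i\vdash_{T_i}\bar y\cap\bar g\neq\emptyset$ for some finite tuple $\bar g$ of ground terms of $T_i$. With the decision procedures, an index $i$ and a tuple $\bar g$ having this property can be found by enumeration.

Now $a_i\wedge(\bar y\cap\bar g=\emptyset)$ and $b_i$ collide modulo $T_i$. Apply (G) to them and append $\bar g$ to the resulting terms. This gives a guarded interpolant $(\theta_{ab},\bar v_{ab})$ of $a_i,b_i$, and the rest of the proof is unchanged. ∎
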